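# Angle-based formation stabilization in port-Hamiltonian form with partial or no damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian controllers for angle-based formations are known to converge locally when every agent has friction. This paper determines how much of that damping can be removed, for planar double integrators on triangulated Laman graphs. We use barrier springs in angle space and a distance estimator driven by bearings, bearing rates and relative velocities. We ask that the angles converge from rest, from every configuration whose triangles are oriented as in the target, and for any initial overestimates of the distances. This fails exactly when no edge carries a damper, at least two agents have friction, and one such configuration puts all agents with friction at the same point. Hence no damping is needed, and adding friction can destroy convergence. Without friction and edge dampers, a formation that changes shape from rest grows at least linearly under every controller acting through the angle Jacobian. In that case, for smooth memoryless couplings, an angle error $o(t^{-1/2})$ with bounded velocities and estimation errors occurs only for a null set of non-contracting initial states. Our controller attains $t^{-1/2}$ below an explicit energy level. For almost all masses and gains, one damped edge keeps the formation bounded, and convergence is exponential if the estimates start exact.

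## 1 Introduction

Angles specify a formation while leaving its position, orientation and scale free, and they can be computed from bearings. Angle rigidity and stabilizing laws for single integrators were developed in [3] and [4]. Nonlocal results use relative positions [5], or regulate edge lengths together with angles [6].

Li, Borja, van der Schaft and Scherpen [1] treat double integrators in port-Hamiltonian (pH) form. They attach virtual springs and dampers to the angle errors and map the resulting efforts to the agents through the angle Jacobian. The distances in that Jacobian come from a passive estimator, following [7]. Their theorem is local, and its proof uses friction on every agent. The companion paper [2] is also local for angle constraints and damps every agent.

In this paper, we ask how much of this damping is needed. For linear mass-spring networks with damped and undamped nodes, the question is studied in [8]. There, an undamped network oscillates forever, and damping one more node never destroys convergence. Both statements fail for angle couplings. These couplings do no work along dilations, so internal oscillations inflate the formation, and inflation reduces the angle error.

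This mechanism is known in other fields. Conservative orbits in a smooth potential of degree zero approach its critical directions; see Herbst [9] and the account in [10]. The linearization in logarithmic time in [10] contains the exponent $1/2$. Thus, with no damping and exact distances, our convergence statement and the attained rate are essentially instances of that theory. We also borrow the variable $\dot q-q/t$ from scattering theory [11]. The radial equation (4) below appears for scale-invariant loss functions in [12]. These works do not treat damping on part of a network, estimated Jacobians or nonconservative couplings.

The contributions are the following.

- **(i)** For barrier springs and a monotone estimator, we give a necessary and sufficient condition on the damping for convergence from rest in all correctly oriented configurations (Theorems 1 and 2). The condition does not depend on the masses or gains.
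- **(ii)** We bound from below the growth of the formation under mass-proportional or zero friction (Proposition 1). Without friction and edge dampers, we show that the exponent $1/2$ is optimal for smooth memoryless couplings, passive or not, in the almost-everywhere sense of Theorem 3.
- **(iii)** For almost all masses and gains, one damped edge restores boundedness and, with exact initial estimates, exponential convergence (Theorem 4).

Throughout, the agents of a triangle share their gains, and the two ends of an edge share one estimate. The agent-dependent gains and estimates allowed in [1] are not considered.

Section 2 formulates the problem. Sections 3 and 4 prove sufficiency and necessity of the damping condition. Section 5 gives the lower bounds, and Section 6 treats a single damper. An example and conclusions follow in Sections 7 and 8.

## 2 Preliminaries and Problem Formulation

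### 2.1 Preliminaries

A triangulated Laman graph is built from one edge by repeatedly joining a new agent to both ends of an existing edge. With $N\ge3$ agents it has $M=N-2$ triangles. For a configuration $q\in\mathbb R^{2N}$ and an edge $k$, let $z_k=B_kq$ be the relative position, $r_k=|z_k|$ the distance, $s_k=z_k/r_k$ the bearing, and $\beta_k$ its polar angle. Writing $\perp$ for rotation by $\pi/2$, we have $\dot\beta_k=(s_k^\perp)^T\dot z_k/r_k$.

The masses define $\mathcal M=\operatorname{diag}(m_nI_2)$, the inner product $\langle x,x'\rangle=x^T\mathcal Mx'$ and its norm $\|\cdot\|$. If $\xi$ is the configuration relative to its center of mass, the *size* is $R=\|\xi\|$, and $\sigma=\xi/R$. We write $f\lesssim g$ for $f\le\text{const}\cdot g$, and $f\asymp g$ if also $g\lesssim f$.

The target $q^*$ consists of distinct points and has nondegenerate triangles. We center it and give it size one. Let $\mathcal Q$ be the set of configurations whose triangles are nondegenerate and oriented as in $q^*$. In each triangle choose two angles $\theta_l,\phi_l$, and collect their cosines in
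$$y\in\mathcal Y=\{(u,v):u<1,\ v<1,\ u+v>0\}^M .$$
The error is $e=y-y^*$, where $y^*=y(q^*)$.

We have $\dot y=A\dot\beta$, where $A$ depends only on the bearings. For distance estimates $\hat r_k>0$, the estimated angle Jacobian is
$$\hat L=A\operatorname{diag}(1/\hat r_k)\,S,$$
where row $k$ of $S$ is $(s_k^\perp)^TB_k$. For $\hat r=r$ it equals $L=\partial y/\partial q$. We put $\bar r=\hat r-r$, $L_*=L(q^*)$ and $P=L_*\mathcal M^{-1}L_*^T$.

**Lemma 1.** *On $\mathcal Q$, the matrix $\hat L$ has rank $2M$ and annihilates $q$ and the translations. The kernel of $L$ is spanned by $q$, $q^\perp$ and the translations. The vector $y$ determines $q$ smoothly, up to translation, rotation and scaling. If $y$ stays in a compact subset of $\mathcal Y$, then $\sigma$ stays in a compact subset of $\mathcal Q$ and $r_k\asymp R$.*

*Proof:* The last agent added occurs only in the rows of $S$ belonging to its two edges, which are not parallel. By induction, $S$ has full row rank. The bearings of these two edges occur only in the last two rows of $A$. With the third bearing of the triangle fixed, they determine $(\theta_l,\phi_l)$ by an invertible affine map. By induction, $A$ has full row rank, and so does $\hat L$.

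The matrix $S$ annihilates $q$ and the translations. The kernel of $L$ has dimension $2N-2M=4$ and contains the infinitesimal similarities. The remaining claims follow by fixing the first edge and constructing the triangles one after another from their angles and orientations. $\square$

### 2.2 Problem Formulation

The agents form a pH system with kinetic energy $K=\frac12\|\dot q\|^2$:
$$\mathcal M\ddot q=-D\dot q+U,\qquad D=\operatorname{diag}(d_nI_2)+\sum_kd_k^zB_k^TB_k,\tag{1}$$
where $d_n,d_k^z\ge0$. The agents *with friction* form the set $\mathcal F=\{n:d_n>0\}$. Edge $k$ *carries a damper* if $d_k^z>0$.

A controller *acts through the angle Jacobian* if
$$U=-\hat L^T\gamma\tag{2}$$
for some continuous signals $\gamma(t)\in\mathbb R^{2M}$ and $\hat r(t)>0$. By Lemma 1, such forces sum to zero and satisfy $q^TU=0$. This gives the virial identity
$$\dot\Phi=2K,\qquad \Phi=\langle q,\dot q\rangle+\tfrac12q^TDq,\tag{3}$$
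for every fixed choice of origin. If $D=\nu\mathcal M$ with $\nu\ge0$, multiplying (1) by $\sigma^T$ gives
$$\ddot R+\nu\dot R=R\|\dot\sigma\|^2.\tag{4}$$

An initial state is *admissible* if $q(0)\in\mathcal Q$, $\hat r_k(0)\ge r_k(0)$ for all $k$, and $\dot q(0)=0$. When $D=0$, we also admit every initial velocity with $\dot R(0)\ge0$. Any upper bound on the initial distances, such as the sensor range, can serve as $\hat r_k(0)$.

The objective is $e(t)\to0$ from every admissible state. For the controller below, this turns out to be equivalent to the following condition.

**Condition (C).** At least one of the following holds:

1. some edge carries a damper;
2. $|\mathcal F|\le1$;
3. no configuration in $\mathcal Q$ puts all agents of $\mathcal F$ at the same point.

The third alternative holds whenever $\mathcal F$ contains two neighbors.

## 3 Formation Stabilization

### 3.1 Controller and estimator

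We multiply the quadratic springs of [1] by a barrier factor. Let $\Pi_l=\pi_{l1}\pi_{l2}\pi_{l3}$, where
$$\pi_{l1}=1-\cos\theta_l,\qquad\pi_{l2}=1-\cos\phi_l,\qquad\pi_{l3}=\cos\theta_l+\cos\phi_l .$$
For positive gains $c_{\theta_l},c_{\phi_l}$, define
$$V=\sum_lV_l,\qquad V_l=\frac{\Pi_l(y^*)}{2\,\Pi_l(y)}\left(c_{\theta_l}e_{\theta_l}^2+c_{\phi_l}e_{\phi_l}^2\right).$$
The sublevel sets of $V$ are compact in $\mathcal Y$. Its Hessian at $y^*$ is $C=\operatorname{diag}(c_{\theta_l},c_{\phi_l})$. Moreover,
$$e^T\nabla V_l=V_l\Big(\sum_{i=1}^3\pi_{li}^*/\pi_{li}-1\Big).$$
Since $\sum_i\pi_{li}=\sum_i\pi_{li}^*=2$, one of the three positive ratios is at least one. Hence $y^*$ is the only critical point of $V$.

The controller is (2) with
$$\gamma=\nabla V(y)+D_a\dot y,\qquad \mu=A^T\gamma,\tag{5}$$
$$\dot{\hat r}_k=s_k^T\dot z_k-\frac1{c_0}\left|\mu_k\left(\dot\beta_k-\frac{(s_k^\perp)^T\dot z_k}{\hat r_k}\right)\right| .\tag{6}$$
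Here $c_0>0$, and the diagonal matrix $D_a\ge0$ of angle dampers may be zero. Each agent needs only the bearings, bearing rates and relative velocities in its own triangles. The closed loop is locally Lipschitz.

### 3.2 Stability Analysis

**Lemma 2.** *Consider (1), (2), (5), (6) with an admissible initial state. Each $\bar r_k$ is nonnegative and nonincreasing, and $H=K+V+c_0\sum_k\bar r_k$ satisfies*
$$\dot H\le-\dot q^TD\dot q-\dot y^TD_a\dot y.\tag{7}$$
*The solution exists for all $t\ge0$, stays in $\mathcal Q$, and has $\inf_tR>0$.*

*Proof:* Equation (6) reads $c_0\dot{\bar r}_k=-|\mu_k\dot\beta_k|\,|\bar r_k|/\hat r_k$, which gives the first claim. From $\dot q^TU=-\sum_k\mu_k\dot\beta_kr_k/\hat r_k$ we obtain
$$\dot K+\dot V=-\dot q^TD\dot q-\dot y^TD_a\dot y+\sum_k\mu_k\dot\beta_k\frac{\bar r_k}{\hat r_k},\tag{8}$$
and (7) follows. Thus $\dot q$ and $\bar r$ are bounded, and $y$ stays in a compact set.

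If $D=0$, then $R$ is nondecreasing by (4). Otherwise the agents start at rest, so $\Phi(0)\ge0$ for every origin. Fix $t$ and put the origin at the center of mass at time $t$. Then (3) gives
$$R\dot R\ge\int_0^t2K\,ds-\kappa R^2,$$
where $\kappa>0$ depends only on $D$ and $\mathcal M$. If $K\equiv0$, then $R$ is constant. If not, choose $t_0$ with $I=\int_0^{t_0}2K>0$. For $t\ge t_0$ we have $\dot R>0$ whenever $\kappa R^2<I$.

In all cases $R$ is bounded below. By Lemma 1, the state cannot leave its domain in finite time. $\square$

**Theorem 1.** *If (C) holds, then every solution of (1), (2), (5), (6) with an admissible initial state satisfies $e(t)\to0$ and $\dot q-q/t\to0$.*

*Proof:* For $t\ge1$ put $w=\dot q-q/t$ and $G=\frac12\|w\|^2+V$. We show that $G$ converges, and then that its limit is zero.

*Step 1: $G$ converges.* By (7), $D^{1/2}\dot q$ and $D_a\dot y$ are square integrable. Hardy's inequality $\|t^{-1}\int_0^tf\|_{L^2}\le2\|f\|_{L^2}$ shows that $D^{1/2}q/t\in L^2(1,\infty)$. Therefore
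$$\int_1^\infty|D^{1/2}q|\,|D^{1/2}\dot q|\,\frac{dt}t<\infty.\tag{9}$$
The function $J=K-\frac12\|w\|^2=\langle q,\dot q\rangle/t-\|q\|^2/(2t^2)$ is bounded. Since $q^TU=0$,
$$\dot J=\left(\|w\|^2-q^TD\dot q\right)/t .$$
By (9), it follows that
$$\int_1^\infty\|w\|^2\,\frac{dt}t<\infty\tag{10}$$
and that $J$ converges. Both $H$ and $\sum_k\bar r_k$ are monotone and bounded, so $K+V$ converges. Hence $G=K+V-J$ converges.

*Step 2: a test displacement.* Let $X=\hat L^T(\hat L\hat L^T)^{-1}\nabla V$, so that $\hat LX=\nabla V$. This is a smooth function of $(\xi,\bar r)$, homogeneous of degree one. By Lemmas 1 and 2, $(\xi,\bar r)/R$ stays in a compact subset of its domain, and $\dot q$ and $\dot{\bar r}$ are bounded. Thus $|X|\lesssim R\lesssim t$ and $|\dot X|\lesssim1$. If $\mathcal F=\{n\}$, we subtract $X_n$ from every block of $X$, which preserves these properties.

We claim that
$$|D^{1/2}X|\lesssim|D^{1/2}q|.\tag{11}$$
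If edge $k$ carries a damper, then $|D^{1/2}q|\gtrsim r_k\gtrsim R$. If there is no edge damper and $|\mathcal F|\le1$, then $DX=0$. In the remaining case of (C), the diameter of $\{\sigma_n:n\in\mathcal F\}$ is positive and continuous on the compact set visited by $\sigma$. So again $|D^{1/2}q|\gtrsim R$. This proves (11).

*Step 3: the limit is zero.* Since $\dot w=\ddot q-w/t$,
$$\frac d{dt}\langle X,w\rangle=\Big\langle\dot X-\frac Xt,w\Big\rangle-|\nabla V|^2-\nabla V^TD_a\dot y-X^TD\dot q .$$
Average this identity over $[1,T]$. A nonnegative function $f$ with $\int_1^\infty f\,dt/t<\infty$ has averages tending to zero. Hence the average of the first term on the right tends to zero by (10) and Cauchy–Schwarz. The same holds for the last term by (9) and (11), and for the third because $D_a\dot y\in L^2$.

By (10), there are $T_j\to\infty$ with $w(T_j)\to0$. Along them, the average of the left side tends to zero. Consequently $\liminf_{t\to\infty}(|\nabla V|^2+\|w\|^2)=0$. Since $y$ stays in a compact set in which $y^*$ is the only critical point, $\liminf G=0$. By Step 1, $G\to0$. $\square$

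**Remark 1.** If $H(0)$ is small, the shapes with $V\le H(0)$ are close to $q^*$, so their agents are distinct. The proof then works for every $D$ in (1), and also for the quadratic springs of [1]. Near the target, with small initial overestimates, no condition on the damping is needed.

## 4 Necessity of the damping condition

When (C) fails, friction can hold some agents together while the rest of the formation expands.

**Theorem 2.** *Suppose that (C) fails. For any masses and gains, there is a nonempty open set of configurations in $\mathcal Q$ with the following property. Every solution of (1), (2), (5), (6) starting there at rest, with $0\le\bar r_k(0)<1$, satisfies*
$$R\gtrsim t,\qquad |q_n|=O(\log t)\quad(n\in\mathcal F),\qquad\liminf_{t\to\infty}|e|>0 .$$

*Proof:* There are no edge dampers, $|\mathcal F|\ge2$, and some $q^0\in\mathcal Q$ has $q_n^0=0$ for all $n\in\mathcal F$. Neighbors cannot coincide, so there is an agent $j\notin\mathcal F$. Move it straight toward a neighbor until a triangle first degenerates. Along this path $V\to\infty$. We may therefore choose $q^0$ so that the block $U_j^0$ of $-L^T\nabla V$ at $q^0$ is nonzero. Scale it to $\|q^0\|=1$.

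Consider initial configurations with $\|q(0)-\Lambda q^0\|<1$, where $\Lambda$ is large. All constants below are independent of $\Lambda$. Since $H(0)\lesssim1$, we have $|\dot q|\lesssim1$, and $|U|\lesssim1/R$ as long as $R\ge1$. Put $\rho=\|q\|$. There is a constant $\kappa$ with $\rho\le\kappa(R+|q_n|)$ for every $n$.

*Step 1: a conditional estimate.* Suppose that $R\ge b(\Lambda+t)$ on $[0,T]$, with $b\Lambda\ge1$. For $n\in\mathcal F$, solving $m_n\ddot q_n+d_n\dot q_n=U_n$ from rest gives
$$|\dot q_n|\le\frac{\kappa_b}{\Lambda+t},\qquad|q_n|\le\kappa_b\Big(1+\log\frac{\Lambda+t}\Lambda\Big).\tag{12}$$
Here $\kappa_b$ denotes constants depending on $b$ but not on $T$. Furthermore,
$$\rho\ddot\rho=\|\dot q\|^2-\dot\rho^2-q^TD\dot q\ge-q^TD\dot q .$$
Using $\rho\ge R$ and integrating the bounds (12), we obtain
$$\dot\rho(t)\ge\dot\rho(s)-\kappa_b/\Lambda\qquad(0\le s\le t\le T).\tag{13}$$

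*Step 2: the expansion starts.* Fix a small $\eta>0$ and let $t_1=\eta\Lambda$. On $[0,t_1]$ we have $q/\Lambda=q^0+O(\eta+1/\Lambda)$, while $\bar r/\Lambda$ and $\dot y$ are $O(1/\Lambda)$. For small $\eta$ and large $\Lambda$, it follows on this interval that
$$|\Lambda U_j-U_j^0|\le\tfrac12|U_j^0|,\qquad R\ge b_0(\Lambda+t)$$
for a fixed $b_0>0$.

Agent $j$ is undamped, so $|\dot q_j|\gtrsim t/\Lambda$. By (3), $\Phi(t_1)\gtrsim\Lambda$. By (12), $q^TDq=O(1)$ at $t_1$, so $\rho\dot\rho\gtrsim\Lambda$ there. Hence there is a fixed $a>0$ with $\dot\rho(t_1)\ge2a$ and $\rho\ge a(\Lambda+t)$ on $[0,t_1]$.

*Step 3: the expansion continues.* Let $b=\min\{b_0/2,\,a/(2\kappa)\}$. Consider the largest interval starting at zero on which $R\ge b(\Lambda+t)$. It contains $[0,t_1]$. For large $\Lambda$, (13) gives $\dot\rho\ge a$ after $t_1$, so $\rho\ge a(\Lambda+t)$ on the whole interval. With (12), for $n\in\mathcal F$,
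$$R\ge\frac\rho\kappa-|q_n|\ge\Big(2b-\frac{\kappa_b}\Lambda\Big)(\Lambda+t)\ge\tfrac32b(\Lambda+t).$$
The interval is therefore $[0,\infty)$, which proves the first two claims.

The distances between agents of $\mathcal F$, divided by $R$, tend to zero. By Lemma 1 these ratios are bounded below when $e$ is small, because the points of $q^*$ are distinct. This proves the last claim. $\square$

## 5 Lower bounds on size and convergence rate

### 5.1 Growth of the formation

**Proposition 1.** *Let $D=\nu\mathcal M$ with $\nu\ge0$, and let any controller of the form (2) act on agents starting at rest. If $\sigma$ travels a path of length $\ell$ during $[0,T]$, then at every later time $t$ in the interval of existence,*
$$R(t)\ge R(0)\Big(1+\frac{\ell^2}T\,\psi(t-T)\Big),\qquad\psi(u)=\int_0^u\exp(-\nu s)\,ds .$$

*Proof:* By (4), $R(t)-R(0)=\int_0^t\psi(t-s)R\|\dot\sigma\|^2ds$. In particular $R\ge R(0)$. Restrict the integral to $[0,T]$ and use $\int_0^T\|\dot\sigma\|^2\ge\ell^2/T$. $\square$

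For $\nu>0$, the size is thus multiplied in the limit by at least $1+\ell^2/(\nu T)$. For $\nu=0$, it grows at least linearly. No angle damper or estimator changes this.

### 5.2 The optimal rate without friction

Let $D=0$. We consider the larger class of controllers (2) with
$$\gamma=\Gamma(y,\dot y),\qquad\mu=A^T\gamma,\qquad\dot{\bar r}_k=\frac{g_1(\mu_k\dot\beta_k)\,g_2(\bar r_k)}{\hat r_k}.\tag{14}$$
Here $\Gamma$ is twice continuously differentiable with $\Gamma(y^*,0)=0$, and $g_1,g_2$ are locally Lipschitz with $g_1(0)=0$. Passivity is not required. The class contains (5)–(6). It also contains the springs and dampers of [1] with the edgewise form of their estimator, for which $g_1$ is linear and $g_2=1$. In this subsection $C=\partial_y\Gamma(y^*,0)$, which agrees with the earlier notation for (5).

The center of mass moves uniformly and decouples, so we work in its frame. Let $w=\dot q-q/t$, and let a prime denote the derivative with respect to $\tau=\log t$.

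**Lemma 3.** *Consider a solution on $[0,\infty)$ with bounded $\dot q$ and $\bar r$, with $e\to0$ and $\dot R\to a>0$. Put $\varepsilon=|e|+|w|+|R/t-a|+1/t$. As $t\to\infty$,*
$$w'+w=O(|e|+|e'|/t),\qquad|e'|+|(R/t)'|=O(|w|),\tag{15}$$
$$e''+e'+a^{-2}PCe=O\big(\varepsilon\,(|e|+|e'|)\big).\tag{16}$$

*Proof:* Both $L$ and $\hat L$ are $O(1/t)$, and $\Gamma=Ce+O(|e|^2+|e'|/t)$. The identities $w'+w=t\ddot q$, $e'=tLw$ and $(R/t)'=\langle\sigma,w\rangle$ give (15).

Differentiating $L(q)q=0$ gives $\partial^2y[x,q]=-Lx$ for all $x$. Substituting $\dot q=w+q/t$ into $\ddot y=L\ddot q+\partial^2y[\dot q,\dot q]$ then yields
$$e''+e'=-t^2L\mathcal M^{-1}\hat L^T\Gamma+t^2\partial^2y[w,w].$$
The matrix $R^2L\mathcal M^{-1}L^T$ is a smooth function of $y$, and $\hat L-L=O(t^{-2})$. Hence $t^2L\mathcal M^{-1}\hat L^T=a^{-2}P+O(\varepsilon)$.

Finally, split $w=w_0+w_1$ orthogonally, with $w_0\in\ker L(q)$. Then $|w_1|\lesssim t|Lw|=|e'|$. Near $q$, the space $q+\ker L(q)$ consists of similar copies of $q$, so $\partial^2y[w_0,w_0]=0$. Thus $t^2\partial^2y[w,w]=O(|w||e'|)$. $\square$

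The eigenvalues of $PC$ are positive when $C$ is the gain matrix of (5). Let $\lambda$ be the smallest one.

**Theorem 3.** *Let $D=0$.*

*(a) Fix a controller (2), (14). Among initial states with $\dot R(0)\ge0$, consider those whose solution exists for all $t\ge0$, has bounded $\dot q$ and $\bar r$, and satisfies $e=o(t^{-1/2})$. They form a Lebesgue null set. The same holds in the space of $(q,\dot q)$ if exact distances are used.*

*(b) For the controller (2), (5), (6), every admissible initial state with $H(0)<2\lambda$ and $(e(0),\dot e(0))\ne0$ gives*
$$0<\limsup_{t\to\infty}\sqrt t\,|e(t)|<\infty .$$

*Proof:* By (4), $\dot R$ is nondecreasing. It is bounded, so it has a limit $a$. When Lemma 3 applies, $Z=\sqrt t\,(e,e')$ satisfies
$$Z'=\mathcal AZ+O(\varepsilon|Z|),\qquad\mathcal A=\begin{pmatrix}\frac12I&I\\-a^{-2}PC&-\frac12I\end{pmatrix}.\tag{17}$$
Integrating (15) also gives the implication
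$$e=o(t^{-1/2})\quad\Longrightarrow\quad w,\ e',\ R/t-a=o(t^{-1/2}).\tag{18}$$

*(a), Step 1: the rate improves.* The states with $\dot R(0)=0$ form a null set, so assume $a>0$. By (18), $Z\to0$ and $Z'=\mathcal AZ+f$ with $f=O(\exp(-\tau/2))$. The component of $Z$ in the stable subspace of $\mathcal A$ decays exponentially in $\tau$, by variation of constants. For the complementary spectral component, the function
$$Z_+(\tau)+\int_\tau^\infty\exp\big((\tau-s)\mathcal A_+\big)f_+(s)\,ds$$
tends to zero and solves a homogeneous linear equation with spectrum in the closed right half-plane. It therefore vanishes, and $Z_+=O(\exp(-\tau/2))$. Using (15) again, we find $\delta\in(0,\frac12)$, depending on the solution, with
$$|e|+|e'|+|w|=O(t^{-1/2-\delta}).$$

*Step 2: the state lies in a set of small volume.* Write $q=x+u$, where $x$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathcal T=\operatorname{span}(q^*,q^{*\perp})$. Then $u$ ranges over a space of dimension $2M$. By Lemma 1, $|u|\lesssim R|e|$. Moreover, $\dot u-u/t$ is a projection of $w$. Hence
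$$u=O(t^{1/2-\delta}),\qquad\dot u=O(t^{-1/2-\delta}).$$
For fixed $\vartheta\in\mathcal T$ we have $L(x)\vartheta=0$, so $\hat L\vartheta=O((|u|+1)/t^2)$. Therefore
$$\langle\vartheta,\ddot q\rangle=-\Gamma^T\hat L\vartheta=O(t^{-2-2\delta}).$$
It follows that $x-t\dot x$, whose derivative is $-t\ddot x$, is bounded.

Fix a compact neighborhood $\mathcal K\subset\mathcal Y$ of $y^*$. Let $\mathcal B_j$ be the Borel set of initial states whose solution exists for all time and satisfies, for all $t\ge j$ and all edges $k$,
$$|x-t\dot x|,\ |\dot x|,\ |\bar r|\le j,\qquad r_k,\hat r_k\ge t/j,\qquad y\in\mathcal K,$$
$$|u|\le t^{1/2-1/j},\qquad|\dot u|\le t^{-1/2-1/j}.$$
Every state under consideration lies in some $\mathcal B_j$. The shear $(x,\dot x)\mapsto(x-t\dot x,\dot x)$ preserves volume. So the image of $\mathcal B_j$ at time $t$ has volume $O(t^{-4M/j})$, which tends to zero.

*Step 3: the flow cannot lose that much volume.* In the coordinates $(q,\dot q,\bar r)$, the divergence of the closed loop is
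$$-\operatorname{tr}\big(\mathcal M^{-1}\hat L^T(\partial_{\dot y}\Gamma)L\big)+\sum_kg_1(\mu_k\dot\beta_k)\,\frac{\partial}{\partial\bar r_k}\frac{g_2(\bar r_k)}{\hat r_k}.$$
For $t\ge j$, this is $O(t^{-2})$ uniformly along solutions from $\mathcal B_j$. The flow of a locally Lipschitz field is locally bi-Lipschitz, and Liouville's formula for its Jacobian holds almost everywhere. Thus the volume of the image at time $t$ is at least a fixed positive multiple of its volume at time $j$. The latter must be zero, so $\mathcal B_j$ is null.

Fubini's theorem restores the center-of-mass variables. For exact distances, omit $\bar r$ throughout.

*(b)* By Theorem 1, $e\to0$ and $w\to0$. If $a=0$, then $\dot R\equiv0$, and (4) makes $\sigma$ constant. This forces $e\equiv0$, which is excluded. Hence $0<a^2\le2H(0)<4\lambda$.

The matrix $PC$ is diagonalizable, with eigenvalues $\lambda_i\ge\lambda$. So $\mathcal A$ is diagonalizable, with eigenvalues $\pm\mathrm i\sqrt{\lambda_i/a^2-1/4}$. Choose a Euclidean norm preserved by $\exp(\tau\mathcal A)$.

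The vector $Z$ never vanishes. Indeed, if $e=\dot e=0$ at some time, then $\dot q\in\ker L$. Uniform motion with this velocity keeps the angles and solves the closed loop locally. By uniqueness, the set of such times is open and closed, so it would contain $t=0$.

Now (17) gives $(\log|Z|)'=O(\varepsilon)$. Since $\varepsilon\to0$, we get $|Z|=O(t^{1/4})$. Then (15) gives $\varepsilon=O(t^{-1/4})$, which is integrable in $\tau$. Hence $|Z|$ has a finite positive limit. This proves the upper bound, and the lower bound follows from (18). $\square$

**Remark 2.** The states in (b) include a nonempty open set, so the exponent in (a) is sharp. Part (a) does not cover gains scheduled on time or on $\hat r$, nor couplings with further internal states. Proposition 1 still applies to those.

## 6 Extension to a single damped edge

By Proposition 1, a bounded formation needs some damping outside angle space. We show that one edge is generically enough.

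**Lemma 4.** *Fix $q^*$ and an edge $k$. For almost all masses and spring gains, there are no $x\ne0$ and $\omega>0$ with*
$$L_*^TCL_*x=\omega^2\mathcal Mx,\qquad B_kx=0.\tag{19}$$

*Proof:* The existence of such a pair is unaffected by translating or scaling $q^*$, so we keep $q^*$ fixed while the masses vary. Let $L_j$ be row $j$ of $L_*$, and let $L_{jn}\in\mathbb R^{1\times2}$ be its block at agent $n$. The quantities
$$P_{jj'}=\sum_nL_{jn}L_{j'n}^T/m_n,\qquad b_j=B_k\mathcal M^{-1}L_j^T$$
are linear in the $1/m_n$. Fix masses for which each vanishes only if it vanishes identically.

Suppose a nonempty set $\mathcal S$ of angles has $P_{jj'}=0$ for all $j\in\mathcal S$ and $j'\notin\mathcal S$. We claim that $b_j\neq0$ for some $j\in\mathcal S$. At each vertex of a triangle, the blocks of its two angles are linearly independent, because moving one vertex alone is not a similarity. If the triangle of $j\in\mathcal S$ shares a vertex $n$ with another triangle, then $L_{jn}\ne0$ cannot be orthogonal to both blocks of that triangle. So one of its angles is in $\mathcal S$. By connectedness, $\mathcal S$ meets every triangle. An angle $j\in\mathcal S$ in a triangle containing edge $k$ has $b_j\neq0$, as claimed.

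It follows that, for every nonempty $\mathcal S$,
$$W_{\mathcal S}=\Big\{f\in\mathbb R^{\mathcal S}:(Pf)_j=0\text{ for }j\notin\mathcal S,\ \sum_jb_jf_j=0\Big\}$$
is a proper subspace of $\mathbb R^{\mathcal S}$.

If (19) holds, then $f=CL_*x$ is nonzero and satisfies $CPf=\omega^2f$ and $\sum_jb_jf_j=0$. Thus $f\in W_{\mathcal S}$, where $\mathcal S$ is its support. Normalizing $|f|=\omega^2$ gives $c_j=|f|f_j/(Pf)_j$ for $j\in\mathcal S$. These gains lie in a smooth image of an open subset of $W_{\mathcal S}$, which is null in $\mathbb R^{\mathcal S}$. There are finitely many supports. The exceptional set of masses and gains is semialgebraic, hence measurable, and Fubini's theorem applies. $\square$

**Theorem 4.** *Let edge $k$ carry a damper, or let both its ends have friction. Take masses and gains as in Lemma 4. Then every solution of (1), (2), (5), (6) with an admissible initial state is bounded, with $e\to0$ and $\dot q\to0$. If $\hat r(0)=r(0)$, it converges exponentially to a similar copy of $q^*$ at rest, with constants depending on the solution.*

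*Proof:* If $\mathcal F=\emptyset$, the center of mass is fixed, and we take it as origin. Otherwise $\sum_n(m_n\dot q_n+d_nq_n)$ is conserved, and we choose the origin to make it zero. In both cases, Lemma 2 gives
$$|q|\lesssim R\lesssim|D^{1/2}q|\lesssim1+\sqrt t .$$
Condition (C) holds and $q/t\to0$, so Theorem 1 gives $E:=K+V\to0$.

*Step 1: unbounded growth requires weak dissipation.* Suppose $R$ is unbounded. Then the monotone function $\Phi$ tends to infinity. Hence $R\to\infty$ and eventually $\Phi\asymp R^2$. Define
$$R_j=R(t_j),\qquad t_{j+1}=t_j+R_j,\qquad\epsilon_j^2=E(t_j),\qquad W_j=\int_{t_j}^{t_{j+1}}\dot q^TD\dot q\,dt,$$
starting from a large $t_0$. We have $\epsilon_j>0$, since the solution is not an equilibrium.

On $[t_j,t_{j+1}]$ the ratio $R/R_j$ tends uniformly to one. By (8), $\dot E\le\text{const}\cdot E/R^2$, so $E\le2\epsilon_j^2$ there for large $j$. Now (3) gives
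$$\log\Phi(t_{j+1})-\log\Phi(t_j)\lesssim\epsilon_j^2/R_j .$$
Thus $\sum_j\epsilon_j^2/R_j=\infty$, whereas $\sum_jW_j<\infty$. Along a subsequence, $W_jR_j/\epsilon_j^2\to0$.

*Step 2: weak dissipation produces an undamped mode.* After a rotation and translation depending on $j$, we have $q(t_j)/R_j=q^*+O(\epsilon_j)$. For $s\in[0,1]$ put
$$u_j(s)=\epsilon_j^{-1}\big(q(t_j+R_js)/R_j-q^*\big).$$
With primes now denoting $d/ds$, both $u_j$ and $u_j'=\dot q/\epsilon_j$ are bounded, and
$$\mathcal Mu_j''=-L_*^TCL_*u_j-R_jDu_j'+o(1),\qquad\int_0^1|R_jDu_j'|^2ds\lesssim\frac{W_jR_j}{\epsilon_j^2}\to0 .$$
So $u_j''$ is bounded in $L^2$. Along a further subsequence, $u_j$ and $u_j'$ converge uniformly. The limit satisfies
$$\mathcal Mu''+L_*^TCL_*u=0,\qquad Du'=0,\qquad\|u'\|^2+u^TL_*^TCL_*u=2 .$$

Expand $u'$ in normal modes, grouping equal frequencies. Each coefficient lies in $\ker D\subset\ker B_k$, so Lemma 4 removes all nonzero frequencies. What remains is a constant in $\ker L_*\cap\ker B_k$, that is, a translation. It vanishes because $Du'=0$ if $\mathcal F\ne\emptyset$, and because the momentum is zero otherwise. Hence $u'=0$ and $L_*u=0$, contradicting the last identity. So the solution is bounded.

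*Step 3: exponential convergence.* If $\bar r(0)=0$, then $\bar r\equiv0$ and the closed loop in $(q,\dot q)$ is smooth. When $\mathcal F=\emptyset$, we restrict it to zero center of mass and zero momentum. The solution has a limit point on the manifold of similar copies of $q^*$ at rest. The linearization there is
$$\mathcal M\ddot u+\tilde D\dot u+L^TCLu=0,\qquad\tilde D=D+L^TD_aL .$$
Its spectrum lies in the closed left half-plane. A nonzero imaginary eigenvalue would have a mode in $\ker\tilde D$. After rotation and scaling, this would solve (19), so there is none.

The kernel of the linearization is the tangent space of the manifold. A Jordan chain at zero would give $x_0\in\ker L\setminus\{0\}$ with $x_0^T\tilde Dx_0=0$, which Step 2 excludes.

We use the generalized principle of linearized stability [13]. It applies to an equilibrium on a smooth manifold of equilibria whose tangent space is the kernel of the linearization, when zero is semisimple and all other eigenvalues have negative real part. It states that every solution starting nearby converges exponentially to a point of the manifold. Our solution comes arbitrarily close to such an equilibrium, which completes the proof. $\square$

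**Remark 3.** Friction on a single agent $n$, with no edge damper, does not give boundedness. Start at rest with the origin at $q_n(0)$. Then the total momentum is $-d_nq_n$, and $\Phi(0)=0$. If the solution were bounded, Theorem 1 would give $\dot q\to0$, hence $q_n\to0$ and $\Phi\to0$. By (3), the agents would never have moved.

## 7 Example

Identify the plane with $\mathbb C$. Consider five agents, where $1,2,3,4$ form a path and agent $5$ is joined to all of them. Before normalization, the target consists of three equilateral triangles:
$$q_5^*=0,\qquad q_n^*=\exp\big(\mathrm i\pi(n-1)/3\big),\quad n=1,\dots,4 .$$
Assume there are no edge dampers.

The only sets of at least two pairwise non-adjacent agents are $\{1,3\}$, $\{2,4\}$ and $\{1,4\}$. The first two pairs cannot coincide in $\mathcal Q$, since two consecutive angles at agent $5$ have a sum in $(0,2\pi)$. The last pair coincides when all three angles at agent $5$ equal $2\pi/3$ and the spokes have equal length.

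By Theorems 1 and 2, exactly one of the 32 friction sets fails, namely $\{1,4\}$. Along the chain
$$\emptyset\subset\{1\}\subset\{1,4\}\subset\{1,2,4\},$$
convergence from all admissible states holds for the first two sets, is lost for the third, and returns for the fourth. This is so for all masses, gains and positive friction coefficients.

## 8 Conclusions and future research

For the proposed controller, friction on every agent can be replaced by Condition (C) and by nothing weaker. Convergence then holds from rest throughout the target's orientation class, given initial overestimates of the distances. Without friction and edge dampers, the cost is linear growth and, for smooth memoryless couplings, the barrier $t^{-1/2}$ of Theorem 3. For almost all masses and gains, one damped edge removes the growth, and with exact initial estimates it also restores exponential convergence.

We have not treated contracting initial motions, agent-dependent gains, or graphs with redundant angle constraints. It also remains open whether the exponential rate in Theorem 4 survives inexact initial estimates.
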